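\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\def\qed{\hfill$\blacksquare$}

\title{\textbf{Event-triggered distributed Bayes filter for nonlinear systems: R\'enyi triggers and a sharp flattening rule}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies which divergence tests can safely decide when a node of a distributed Bayes filter stays silent.
The setting is a strongly connected network with Lipschitz sensors, bi-Lipschitz dynamics, uniform collective observability, and noise models with Gaussian-type tails.
The Kullback-Leibler trigger, which is stable in the linear-Gaussian case, is shown to fail in this setting: for every threshold and every amount of flattening, there is a scalar time-varying system with Gaussian noises on which the mean square error grows exponentially.
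A trigger that tests R\'enyi divergences of order $\alpha>1$ in both directions is then analyzed.
If the densities of silent neighbors are raised to the power $1/(1+\delta)$ with $(\alpha-1)\delta\ge1$, the exact filter satisfies a global exponential error bound for arbitrary disturbance sequences, with any threshold and a single consensus step.
The bound persists, with other constants, under any prescribed cap on the transmission rate.
The rule is sharp: if $(\alpha-1)\delta<1$, exponential mean-square stability fails for some system in the class.
\end{abstract}

\section{Introduction}

In \textit{distributed state estimation} (DSE), the nodes of a sensor network track a dynamical system by combining their own measurements with messages from their neighbors.
A widely used method is \textit{consensus on posteriors} \cite{BC14}, in which every node runs a Bayes filter and geometrically averages its \textit{probability density function} (PDF) with those of its neighbors.
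Since messages cost energy, the method has been combined with \textit{event-triggered} (ET) communication.

In \cite{BCS18}, a node transmits when its mean or covariance departs from the values predicted from its last message; a robust variant is given in \cite{GZ22}.
Battistelli, Chisci, Gao and Selvi \cite{BCGS19} extended the scheme to arbitrary PDFs.
In their filter, a node transmits when the \textit{Kullback-Leibler divergence} (KLD) between its posterior $p$ and the prediction $\bar p$ of its last message exceeds a threshold $\tau$.
Otherwise, its neighbors use the flattened density $\bar p^{1/(1+\delta)}$.
Divergence triggers have also been applied to multitarget tracking \cite{GBC19}, and a recent alternative based on information pedigrees is proposed in \cite{Xia26}.

Although the filter of \cite{BCGS19} is defined for nonlinear and non-Gaussian models, its stability is proved there only in the linear-Gaussian case.
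Beyond that case, the closest published guarantees concern full-rate communication.
In \cite{BC16}, the consensus extended Kalman filter is shown to be locally stable.
In \cite{BaC18}, the joint likelihood is tracked provided that it varies slowly relative to the sampling rate.
In \cite{Kay22}, the KLD from the centralized filter is bounded for finite-state models with a contracting transition kernel.

This paper asks whether the ET Bayes filter itself is globally stable, and how its trigger must be designed.
We work with nonlinear counterparts of the assumptions of \cite{BCGS19}, stated as A1--A4 below: Lipschitz sensors, bi-Lipschitz dynamics, uniform collective observability, strong connectivity, and noise PDFs lying between multiples of two Gaussians.
The dynamics may be unstable and need not be close to linear.
A node is allowed to stay silent when two R\'enyi divergences, $D_\alpha(p\|\bar p)$ and $D_\beta(\bar p\|p)$, are at most $\tau$.
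The trigger of \cite{BCGS19} is the case $\alpha=1$, $\beta=0$.
The results are as follows.
\begin{enumerate}
\item If $\beta>1$ and $(\alpha-1)\delta\ge1$, the filter obeys a global exponential error bound along every disturbance sequence, even when a cap on the transmission rate is enforced (Theorem~\ref{th:stab}).
\item If $\beta<1$, in particular for the KLD trigger, then for any $\tau>0$ and $\delta\ge0$ the mean square error diverges on some time-varying system with Gaussian noises and a correct prior (Theorem~\ref{th:div}).
\item If $(\alpha-1)\delta<1$, there is a system on which initial errors are not forgotten at any uniform exponential rate (Theorem~\ref{th:flat}).
\end{enumerate}
Hence, for $\beta\ne1$, the conditions in 1) are necessary and sufficient for exponential mean-square stability on the whole class.
The symmetric triggers $\alpha=\beta$ are classified without exception.

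The stability proof draws on two known ideas.
Averaging log-beliefs with the Perron vector of the network is standard in social learning \cite{LJS18}.
Playing an accumulated fitting cost against observability is the usual route to stability of full-information estimators \cite{AR21}.
Here the cost consists of the normalizing constants of the filter, and the log-belief is averaged over a cube around the true state, which is what allows a R\'enyi test to control it.

Section II recalls consensus on posteriors, and Section III describes the ET filter.
Section IV proves stability.
Section V gives the two counterexamples, and Section VI concludes.

\section{Distributed state estimation with consensus on posteriors}

The network has nodes $\mathcal N=\{1,\dots,N\}$, of which a nonempty subset $\mathcal S$ are sensors.
The in-neighbors of node $i$ form the set $\mathcal N_i\not\ni i$.
The state $x_k\in\mathbb R^n$ and the measurements obey
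\begin{equation}\label{eq:sys}
x_{k+1}=f_k(x_k)+w_k,\qquad y^i_k=h^i_k(x_k)+v^i_k,\quad i\in\mathcal S,
\end{equation}
with Borel maps $f_k,h^i_k$.
The nodes model the noises as white, independent of each other and of $x_0$, with PDFs $p_w$ and $p_{v^i}$.
We write $|\cdot|$ for the Euclidean norm and $q(E)=\int_Eq(x)\,dx$.

Starting from a prior $p^i_{0|-1}$, node $i$ performs at each time $k$ the correction
\begin{equation}\label{eq:corr}
p^i_{k|k}(x)\propto p_{v^i}(y^i_k-h^i_k(x))\,p^i_{k|k-1}(x),
\end{equation}
or sets $p^i_{k|k}=p^i_{k|k-1}$ if $i\notin\mathcal S$.
Its estimate $\hat x^i_{k|k}$ is the mean of $p^i_{k|k}$.
It then sets $p^i_{k,0}=p^i_{k|k}$ and carries out $L\ge1$ consensus steps.
At full communication rate these read $p^i_{k,\ell+1}\propto\prod_j(p^j_{k,\ell})^{\pi_{i,j}}$, where $\Pi=(\pi_{i,j})$ is row stochastic and $\pi_{i,j}>0$ exactly when $j\in\mathcal N_i\cup\{i\}$.
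The last operation is the prediction
\begin{equation}\label{eq:pred}
p^i_{k+1|k}=K_kp^i_{k,L},\qquad K_kq(x)=\int p_w(x-f_k(\xi))\,q(\xi)\,d\xi .
\end{equation}
All these operations are taken to be exact.

\section{Event-triggered distributed Bayes filter with a R\'enyi test}

The \emph{reference density} $\bar p^i_{k,\ell}$ is the last PDF sent by node $i$, propagated to time $k$ by (\ref{eq:pred}).
It is initialized as $\bar p^i_{0,0}=p^i_{0|-1}$ and is known to the out-neighbors of $i$.

For positive PDFs, the R\'enyi divergence of order $\alpha\ge0$ is
\[
D_\alpha(p\|q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}\,dx,
\]
with $D_1$ defined as the KLD.
Note that $D_0=0$.
We use two standard facts \cite{vEH14}: $D_\alpha$ is nondecreasing in $\alpha$, and
\begin{equation}\label{eq:skew}
D_\beta(q\|p)=\frac{\beta}{1-\beta}\,D_{1-\beta}(p\|q),\qquad 0<\beta<1 .
\end{equation}

Fix $\alpha>0$, $\beta\ge0$, $\tau>0$ and $\delta\ge0$, and put $\theta=1/(1+\delta)$.
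Node $i$ is \emph{silent} at step $(k,\ell)$ if
\begin{equation}\label{eq:test}
D_\alpha(p^i_{k,\ell}\|\bar p^i_{k,\ell})\le\tau
\quad\text{and}\quad
D_\beta(\bar p^i_{k,\ell}\|p^i_{k,\ell})\le\tau ,
\end{equation}
and it transmits $p^i_{k,\ell}$ otherwise.

A hard communication budget can be added by choosing an integer $M\ge0$.
A node that transmits at time $k$ is then \emph{idle} at times $k+1,\dots,k+M$.
An idle node keeps receiving and filtering, but it neither tests nor transmits, and it does not count as silent.
Its out-neighbors know that it is idle and leave it out of the fusion.
Thus each node transmits in at most one of any $M+1$ consecutive time instants.
The consensus step is
\begin{equation}\label{eq:fus}
p^i_{k,\ell+1}\propto (p^i_{k,\ell})^{\pi_{i,i}}
\prod_{\substack{j\in\mathcal N_i\\ j\ \mathrm{transmits}}}(p^j_{k,\ell})^{\pi_{i,j}}
\prod_{\substack{j\in\mathcal N_i\\ j\ \mathrm{silent}}}(\bar p^j_{k,\ell})^{\theta\pi_{i,j}} .
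\end{equation}
Table~\ref{tab:alg} summarizes the filter.
For $\alpha=1$, $\beta=0$ and $M=0$ it is Algorithm 2 of \cite{BCGS19}.

\begin{table}[tb]
\caption{Distributed Bayes filter with a R\'enyi trigger}\label{tab:alg}
\hrulefill\\
Operations of node $i$ at time $k$:
\begin{enumerate}
\item \textbf{Correction:} obtain $p^i_{k,0}=p^i_{k|k}$ from (\ref{eq:corr}).
\item \textbf{Consensus:} for $\ell=0,\dots,L-1$,\\
\mbox{}\quad unless idle, transmit $p^i_{k,\ell}$ if (\ref{eq:test}) fails;\\
\mbox{}\quad compute $p^i_{k,\ell+1}$ from (\ref{eq:fus});\\
\mbox{}\quad for $j\in\mathcal N_i\cup\{i\}$, let $\bar p^j_{k,\ell+1}$ be $p^j_{k,\ell}$ if $j$ transmitted, and $\bar p^j_{k,\ell}$ if not.
\item \textbf{Prediction:} set $p^i_{k+1|k}=K_kp^i_{k,L}$, and $\bar p^j_{k+1,0}=K_k\bar p^j_{k,L}$ for $j\in\mathcal N_i\cup\{i\}$.
\end{enumerate}
\hrulefill
\end{table}

\subsection{The linear-Gaussian case}\label{sec:LG}

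For Gaussian PDFs, the KLD test already implies a test of the form (\ref{eq:test}).
Let $p,\bar p$ have means $\hat x,\bar x$ and inverse covariances $\Omega,\bar\Omega$, and let $\underline\lambda<1<\overline\lambda$ be the roots of $\lambda-\log\lambda-1=2\tau$.
By \cite[Proposition 1]{BCGS19}, $D_1(p\|\bar p)\le\tau$ implies
\[
(\hat x-\bar x)^\top\Omega(\hat x-\bar x)\le2\tau/\underline\lambda,\qquad
\underline\lambda\,\Omega\le\bar\Omega\le\overline\lambda\,\Omega .
\]
The stability theorem of \cite{BCGS19} requires $\delta\ge\delta^*(\tau)=\overline\lambda-1$.
Take $\delta>\delta^*(\tau)$, $\alpha=1+1/\delta$ and $1<\beta<1/(1-\underline\lambda)$.
Then
\[
\alpha\Omega-(\alpha-1)\bar\Omega\ge(1-\delta^*(\tau)/\delta)\,\Omega>0,\qquad
\beta\bar\Omega-(\beta-1)\Omega\ge(1-\beta+\beta\underline\lambda)\,\Omega>0 .
\]
In coordinates where $p$ is standard normal, $(\bar x,\bar\Omega)$ therefore ranges over a compact set on which both R\'enyi divergences are finite and continuous.
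So (\ref{eq:test}) holds with a threshold depending only on $\tau,\delta,\beta,n$.
For general PDFs there is no such implication.

\section{Stability analysis}

We first determine what silence guarantees for arbitrary PDFs.
Let $U_k$ be the cube of unit volume centered at the true state $x_k$, and define the \emph{score} of a PDF $q$ as
\begin{equation}\label{eq:score}
s_k(q)=-\int_{U_k}\log q(x)\,dx\ \ge\ -\log q(U_k)\ \ge\ 0,
\end{equation}
where the first inequality is Jensen's.

\begin{proposition}\label{pr:sil}
Let $\beta>1$ and $(\alpha-1)\delta\ge1$.
Let $p,\bar p$ be positive PDFs with finite scores such that $D_\alpha(p\|\bar p)\le\tau$ and $D_\beta(\bar p\|p)\le\tau$.
Then
\begin{align}
\theta\,s_k(\bar p)&\le s_k(p)+\tau, \label{eq:sil1}\\
\bar p(E)&\le\big(e^\tau p(E)\big)^{(\beta-1)/\beta}\quad\text{for every Borel set }E. \label{eq:sil2}
\end{align}
\end{proposition}

\emph{Proof:}
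By Jensen's inequality on $U_k$,
\[
(\alpha-1)s_k(\bar p)-\alpha s_k(p)=\int_{U_k}\log(p^\alpha\bar p^{1-\alpha})\le\log\int p^\alpha\bar p^{1-\alpha}\le(\alpha-1)\tau .
\]
The condition $(\alpha-1)\delta\ge1$ is equivalent to $\theta\le(\alpha-1)/\alpha$.
Since $s_k(\bar p)\ge0$, dividing by $\alpha$ gives (\ref{eq:sil1}).
Inequality (\ref{eq:sil2}) is the well-known change-of-measure bound (see, e.g., \cite{Mir17}), obtained by applying H\"older's inequality to $\int_E(\bar p/p)\,p$. \qed

\medskip
By (\ref{eq:sil1}), the flattened reference does not penalize the true state much more than the posterior does.
By (\ref{eq:sil2}), the reference does not keep alive a region that the posterior has ruled out.

The following assumptions involve a constant $c\ge4$, which may be arbitrarily large.
\begin{itemize}
\item[\textbf{A1.}] For all $k$, $i\in\mathcal S$ and $x,x'$,
\begin{gather*}
|f_k(x)-f_k(x')|\le c(1+|x-x'|),\qquad |h^i_k(x)-h^i_k(x')|\le c(1+|x-x'|),\\
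|x-x'|\le c(1+|f_k(x)-f_k(x')|).
\end{gather*}
\item[\textbf{A2.}] There is an integer $T\ge0$ such that, for every $k$, any two solutions $z,z'$ of $z_{t+1}=f_t(z_t)$, $t\ge k$, satisfy
\[
|z_k-z'_k|\le c\Big(1+\max_{j\in\mathcal S,\ k\le t\le k+T}|h^j_t(z_t)-h^j_t(z'_t)|\Big).
\]
\item[\textbf{A3.}] The network is strongly connected.
\item[\textbf{A4.}] Each of the PDFs $p_w(z)$, $p_{v^i}(z)$ lies between $e^{-c-c|z|^2}$ and $e^{c-|z|^2/c}$.
\end{itemize}
For a linear time-invariant system, A1 and A2 amount to invertibility of the system matrix and collective observability, as in \cite{BCGS19}.
The additive constants allow discontinuities such as uniform quantizers.
Assumption A4 covers all finite mixtures of nondegenerate Gaussians.

The \emph{initial error} is the least $\Delta\ge0$ such that
\begin{equation}\label{eq:prior}
e^{-\Delta-c|x-x_0|^2}\le p^i_{0|-1}(x)\le e^{\Delta-|x-x_0|^2/c}\qquad\text{for all }i\text{ and }x .
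\end{equation}
For Gaussian priors with fixed covariances and means $m^i$, and for $c$ large enough, $\Delta=O(1+\max_i|m^i-x_0|^2)$.

\begin{theorem}\label{th:stab}
Let A1--A4 hold, let $L\ge1$ and $M\ge0$, and suppose that
\[
\beta>1,\qquad(\alpha-1)\,\delta\ge1 .
\]
There exist $C<\infty$ and $\rho\in(0,1)$, depending only on $c,T,n,\Pi,L,M,\beta,\delta$, with the following property.
For every $\tau>0$, all priors and $x_0$ with $\Delta<\infty$, and all sequences $\{w_k\}$, $\{v^j_k\}$, random or not,
\begin{equation}\label{eq:main}
|\hat x^i_{k|k}-x_k|^2\le\int|x-x_k|^2p^i_{k|k}(x)\,dx
\le C\Big[1+\tau+\rho^k\Delta+\sum_{t=0}^k\rho^{k-t}\Big(|w_t|^2+\sum_{j\in\mathcal S}|v^j_t|^2\Big)\Big]
\end{equation}
for all $i$ and $k$.
The same holds for any transmission rule under which silence implies (\ref{eq:test}).
\end{theorem}

\emph{Proof:}
Below, $C$ denotes constants that depend only on the listed quantities and may change from line to line.
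Put
\[
\varepsilon_k=1+\tau+|w_k|^2+\sum_{j\in\mathcal S}|v^j_k|^2+\Delta\,\mathbf 1_{\{k=0\}} .
\]
Consider the functions that lie between positive multiples of two Gaussian PDFs.
This class is closed under products and positive powers.
It is also closed under (\ref{eq:corr}) and (\ref{eq:pred}), by A4 and the linear growth of $h^i_k$ and $f_k$.
It thus contains all PDFs of the algorithm, so every score and every logarithm of a normalizing constant below is finite.

\emph{Step 1: normalizing constants.}
Let $g^i_k(x)=e^{-c}p_{v^i}(y^i_k-h^i_k(x))$ for $i\in\mathcal S$, and $g^i_k=1$ otherwise.
Since $g^i_k\le1$,
\begin{equation}\label{eq:d1}
p^i_{k,0}=e^{d^i_k}\,g^i_k\,p^i_{k|k-1}\qquad\text{with }d^i_k\ge0 .
\end{equation}
Write the right-hand side of (\ref{eq:fus}) as $F=p^\pi\prod_jq_j^{a_j}$.
Here $p=p^i_{k,\ell}$, $\pi=\pi_{i,i}$, the product runs over the non-idle in-neighbors, and $(q_j,a_j)$ is either $(p^j_{k,\ell},\pi_{i,j})$ or $(\bar p^j_{k,\ell},\theta\pi_{i,j})$.
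Set
\[
b=1-\frac\pi2-\sum_ja_j\in\Big[\frac\pi2,1\Big],\qquad H^i_{k,\ell}=\Big(\int p^{\pi/(2b)}\Big)^b .
\]
H\"older's inequality with weights $b$, $\pi/2$ and $a_j$ gives
\begin{equation}\label{eq:hold}
F(E)\le H^i_{k,\ell}\;p(E)^{\pi/2}\prod_jq_j(E)^{a_j}.
\end{equation}
Taking $E=\mathbb R^n$ shows that
\begin{equation}\label{eq:d2}
p^i_{k,\ell+1}=e^{d^i_{k,\ell}}\,F/H^i_{k,\ell}\qquad\text{with }d^i_{k,\ell}\ge0 .
\end{equation}
Define the total mismatch at time $k$, and its sum over a window of length $W=T+N(M+1)$, by
\[
J_k=\sum_i\Big(d^i_k+\sum_{\ell=0}^{L-1}d^i_{k,\ell}\Big),\qquad
B_k=\sum_{t=\max(0,k-W)}^k(J_t+\varepsilon_t)\ \ge1 .
\]
By (\ref{eq:sil2}), (\ref{eq:hold}) and (\ref{eq:d2}), there is $\chi\in(0,1)$, depending only on $\Pi,\beta,\delta$, such that
\begin{equation}\label{eq:hop}
p^i_{k,\ell+1}(E)\le e^{J_k+\tau}\,p^j_{k,\ell}(E)^{\chi}
\quad\text{if }j=i,\text{ or if }j\in\mathcal N_i\text{ is not idle.}
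\end{equation}

\emph{Step 2: a small mismatch localizes every PDF.}
We prove that
\begin{equation}\label{eq:loc}
\int\exp\Big(\frac{|x-x_k|^2}{CB_k}\Big)p^i_{k,\ell}(x)\,dx\le e
\qquad\text{for all }i,\ k\text{ and }0\le\ell\le L .
\end{equation}
Fix $k$.
Call a function $\psi\ge0$ \emph{controlled} under a PDF $q$ if $q(\{\psi>r\})\le\exp(CB_k-r^2/C)$ for all $r\ge0$.
At the price of a larger $C$, this property passes through each operation of the filter at a time $t\in[\max(0,k-W),k]$:
\begin{itemize}
\item through a correction, since (\ref{eq:d1}) gives $p^i_{t,0}\le e^{J_t}p^i_{t|t-1}$;
\item from $p^j_{t,\ell}$ to $p^i_{t,\ell+1}$, in the cases listed in (\ref{eq:hop});
\item through a prediction, if $\psi$ is replaced by the $1$-Lipschitz function $\psi^+(x)=\inf_\xi\{\psi(\xi)+|x-f_t(\xi)|\}$.
Indeed $\psi^+(f_t(\xi)+w)\le\psi(\xi)+|w|$, so $K_tq(\{\psi^+>r\})\le q(\{\psi>r/2\})+p_w(\{|w|>r/2\})$, and A4 applies.
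\end{itemize}
We shall chain at most $(W+1)(L+2)$ such operations, so the constants remain uniform in $k$.

Suppose first that $k\ge W$, and let $k_0=k-W$.
Take $j\in\mathcal S$ and $t\in[k_0,k_0+T]$.
By (\ref{eq:d1}) and A4, the function $|y^j_t-h^j_t(x)|$ exceeds $r$ with $p^j_{t,0}$-probability at most $e^{J_t-r^2/c}$, so it is controlled.
Follow a path of at most $N-1$ arcs from $j$ to $i$, waiting at each node until it is not idle, and finally waiting at $i$.
Each arc takes at most $M+1$ instants, so the path is completed by time $k$.
Therefore
\[
\psi^{j,t}(x)=\inf\Big\{|y^j_t-h^j_t(\xi_t)|+\sum_{s=t}^{k-1}|\xi_{s+1}-f_s(\xi_s)|\ :\ \xi_t,\dots,\xi_k\in\mathbb R^n,\ \xi_k=x\Big\}
\]
is controlled under $p^i_{k,\ell}$.
So is $\psi=\max_{j,t}\psi^{j,t}$, by a union bound.
We claim that
\begin{equation}\label{eq:obs}
|x-x_k|\le C\big(\psi(x)+\sqrt{B_k}\big)\qquad\text{for all }x .
\end{equation}
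Let $r=\psi(x)+\sqrt{B_k}$.
For each $(j,t)$, choose a sequence $\xi^{j,t}$ that ends at $x$ and has cost at most $r$ in the infimum above.
Fix one sensor $j_0$.
Let $z$ and $z'$ be the noise-free trajectories that start at time $k_0$ from $\xi^{j_0,k_0}_{k_0}$ and from $x_{k_0}$, respectively.
The first inequality of A1, iterated forward, gives $|z_k-x|\le Cr$ and $|z'_s-x_s|\le Cr$ for $k_0\le s\le k$.
The third inequality of A1 gives
\[
|\xi^{j,t}_s-z_s|\le c\big(1+r+|\xi^{j,t}_{s+1}-z_{s+1}|\big).
\]
Iterating this backward from time $k$ yields $|\xi^{j,t}_t-z_t|\le Cr$.
Since $|h^j_t(\xi^{j,t}_t)-h^j_t(x_t)|\le r+|v^j_t|\le2r$, the second inequality of A1 gives $|h^j_t(z_t)-h^j_t(z'_t)|\le Cr$ for all $(j,t)$.
By A2, $|z_{k_0}-z'_{k_0}|\le Cr$.
Hence $|z_k-z'_k|\le Cr$, and (\ref{eq:obs}) follows.

If $k<W$, start instead from $|x-x_0|$, which is controlled under $p^i_{0|-1}$ by (\ref{eq:prior}), and stay at node $i$.
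The resulting function
\[
\psi(x)=\inf\Big\{|\xi_0-x_0|+\sum_{s<k}|\xi_{s+1}-f_s(\xi_s)|:\ \xi_k=x\Big\}
\]
is controlled under $p^i_{k,\ell}$, and it satisfies (\ref{eq:obs}) by the first inequality of A1.

In both cases, (\ref{eq:obs}) shows that $|x-x_k|$ is controlled under $p^i_{k,\ell}$.
Integrating the tail bound gives $\int e^{|x-x_k|^2/C}p^i_{k,\ell}\le e^{CB_k}$ with $C\ge1$.
Jensen's inequality for the power $1/(CB_k)$ then proves (\ref{eq:loc}).

Two consequences of (\ref{eq:loc}) will be used:
\begin{equation}\label{eq:cons}
\int|x-x_k|^2p^i_{k,\ell}(x)\,dx\le CB_k,\qquad \log H^i_{k,\ell}\le C(1+\log B_k).
\end{equation}
The first is immediate.
For the second, note that
\begin{equation}\label{eq:elem}
p^\gamma\le p\,e^u+e^{-\gamma u}\qquad(p\ge0,\ u\ge0,\ 0<\gamma\le1),
\end{equation}
as one sees by separating $p\le e^{-u}$ from $p>e^{-u}$.
With $\gamma=\pi/(2b)\ge\pi/2$ and $u=|x-x_k|^2/(CB_k)$, this gives $\int(p^i_{k,\ell})^\gamma\le e+CB_k^{n/2}$.

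\emph{Step 3: the mismatch decreases the average score.}
By A3, there is a positive probability vector $\nu$ with $\nu^\top\Pi=\nu^\top$.
Let $\underline\nu=\min_i\nu_i$ and $V_k=\sum_i\nu_is_k(p^i_{k|k-1})\ge0$.
By (\ref{eq:prior}), $V_0\le C\varepsilon_0$.

On $U_k$ we have $-\log g^i_k\le C\varepsilon_k$, by A1 and A4.
So (\ref{eq:d1}) gives
\begin{equation}\label{eq:b1}
s_k(p^i_{k,0})\le s_k(p^i_{k|k-1})-d^i_k+C\varepsilon_k .
\end{equation}
Next take scores in (\ref{eq:d2}).
Using (\ref{eq:sil1}) for the silent neighbors, $s_k\ge0$ for the idle ones, and (\ref{eq:cons}), we get
\begin{equation}\label{eq:b2}
s_k(p^i_{k,\ell+1})\le\sum_j\pi_{i,j}s_k(p^j_{k,\ell})-d^i_{k,\ell}+\tau+C(1+\log B_k).
\end{equation}
The matrix in (\ref{eq:b2}) is $\Pi$, regardless of which nodes transmit.

For $x\in U_{k+1}$ and any $\xi$, A1 and A4 give $\log p_w(x-f_k(\xi))\ge-C(\varepsilon_k+|\xi-x_k|^2)$.
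Restricting the integral in (\ref{eq:pred}) to $U_k$ and using (\ref{eq:score}) yields the first bound below.
Applying Jensen's inequality to the whole integral yields the second:
\begin{equation}\label{eq:b3}
s_{k+1}(K_kq)\le s_k(q)+C\varepsilon_k,\qquad
s_{k+1}(K_kq)\le C\varepsilon_k+C\int|\xi-x_k|^2q(\xi)\,d\xi .
\end{equation}
Averaging (\ref{eq:b1})--(\ref{eq:b3}) with the weights $\nu_i$, and using (\ref{eq:cons}), we obtain
\begin{equation}\label{eq:bal}
\underline\nu J_k\le V_k-V_{k+1}+C\varepsilon_k+C\log B_k,\qquad V_{k+1}\le CB_k .
\end{equation}

\emph{Step 4: conclusion.}
Let $1<\lambda\le2$, and write $C_\lambda$ for constants that may also depend on $\lambda$.
We have $C\log B_k\le(\lambda-1)B_k+C_\lambda\varepsilon_k$.
For every $m$, summation by parts gives
\[
\sum_{k=0}^m\lambda^k(V_k-V_{k+1})\le V_0+(\lambda-1)\sum_{k=0}^{m-1}\lambda^kV_{k+1},
\]
while the definition of $B_k$ gives
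\[
\sum_{k=0}^m\lambda^kB_k\le(W+1)2^W\sum_{k=0}^m\lambda^k(J_k+\varepsilon_k).
\]
Combining these with (\ref{eq:bal}),
\[
\sum_{k=0}^m\lambda^kB_k\le C(\lambda-1)\sum_{k=0}^m\lambda^kB_k+C_\lambda\sum_{k=0}^m\lambda^k\varepsilon_k ,
\]
where $C$ does not depend on $\lambda$.
Choose $\lambda$ with $C(\lambda-1)\le1/2$, and put $\rho=1/\lambda$.
Then $B_m\le2C_\lambda\sum_{k\le m}\rho^{m-k}\varepsilon_k$.
Together with (\ref{eq:cons}), this proves the second inequality in (\ref{eq:main}).
The first is Jensen's. \qed

\medskip
Since (\ref{eq:main}) holds along every trajectory, the error is bounded in mean square whenever $\E\Delta<\infty$ and the true noises have bounded second moments.
They may be biased, correlated, or distributed differently from the model.
One admissible design is $\alpha=\beta=2$, $\delta=1$: a two-sided chi-square test with square-root flattening.
In view of Section~\ref{sec:LG}, Theorem~\ref{th:stab} also recovers the stability theorem of \cite{BCGS19} for every $\delta>\delta^*(\tau)$.

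\section{Performance limits}

We now examine the two conditions of Theorem~\ref{th:stab} in turn.
Both examples have a scalar state and two nodes that listen to each other, with all weights equal to $1/2$, $L=1$ and $M=0$.
The noises follow the model used by the filter.
We write $\phi$ for the standard normal PDF.
Auxiliary symbols are local to each proof.

\subsection{Failure of one-sided triggers}

Discarding a mode of small probability changes a PDF very little in KLD, however far away that mode is.
The first example makes such a mode run away.

\begin{theorem}\label{th:div}
Let $\alpha>0$, $0\le\beta<1$, $\delta\ge0$ and $\tau>0$.
There is a time-varying system satisfying A1--A4, with standard normal noises and with node 1 as its only sensor, such that both priors equal the law of $x_0$, $\E\Delta<\infty$, and the estimate of node 2 satisfies
\[
\E|\hat x^2_{k|k}-x_k|^2\ge3^k\qquad\text{for all large }k .
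\]
If $\beta=0$ and $\tau>\log2$, the system can be chosen so that this holds for every estimator based on the messages received by node 2.
\end{theorem}

\emph{Proof:}
We exhibit events on which $D_\alpha(p^1_{k,0}\|\bar p^1_{k,0})\le\tau$, whatever the transmission times of node 2.
By monotonicity and (\ref{eq:skew}), such a bound with order $\max(\alpha,2)$ and threshold $(1-\beta)\tau$ implies (\ref{eq:test}).
We may therefore assume $\alpha>1$ and $\beta=0$.

Fix $\eta\in(0,1/2]$ with $-\log(1-\eta)<\tau$, and put $m=2+4/\theta$ and $a=4^{m+1}$.
Four more parameters will be chosen in this order: $\epsilon\le1/10$ small, $b\ge1$ large, $\kappa\in(0,1/2]$ small, and $R\ge6b$ large.
Constants $C$ depend only on $\eta$ and $\theta$.
Define
\[
R_k=4^kR,\qquad S_k=R_{k+1}-\kappa R_k,\qquad e_k(x)=\big||x|-R_k\big|,
\]
\[
f_k(x)=\kappa x+\max\{-S_k,\min\{ax,S_k\}\}.
\]
Let $h^1_k$ be odd, continuous and piecewise linear, with slope $\kappa$ where $e_k\le b$ and slope $4$ elsewhere.
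Both maps are bi-Lipschitz uniformly in $k$, so A1--A4 hold with $T=0$.
The PDF of $x_0$ is $(1-\eta)\phi(x-R)+\eta\,\phi(x+R)$, for which $\E\Delta<\infty$.

The steep part of $f_k$ is $Z_k=\{|x|\le S_k/a\}\subset\{|x|\le R_k/4\}$, and
\begin{equation}\label{eq:well}
f_k(\pm R_k+u)=\pm R_{k+1}+\kappa u\qquad\text{for }|u|\le R_k/2 .
\end{equation}
Let $\bar p_k$ be the PDF of $x_k$.
It is the reference of node 1 until that node first transmits.

\emph{Step 1: $\bar p_k$ is concentrated near $\pm R_k$.}
Let $\sigma_k=\sup\{\bar p_k(x):|x|\le R_k/4\}$.
The slope of $f_k$ exceeds $a$ on $Z_k$, and $|f_k|\ge3R_k$ outside $Z_k$.
Hence $\sigma_{k+1}\le\sigma_k/a+\phi(R_{k+1}/2)$, and also $\sigma_0\le\phi(R/2)$.
It follows that, for $R$ large,
\[
(4R_k)^m\,\Prob(x_k\in Z_k)\le(4R_k)^{m+1}\sigma_k\le(4R)^{m+1}\sum_{s\ge0}a^s\phi(4^sR/2)\le1 .
\]
Moreover,
\[
e_{k+1}(x_{k+1})\le\tfrac12e_k(x_k)+|w_k|+4R_k\mathbf 1_{\{x_k\in Z_k\}} .
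\]
By Minkowski's inequality, $\E\,e_k(x_k)^m\le C$ for all $k$.
Applying (\ref{eq:elem}) with $\gamma=\theta$ and $e^u=(1+e_k)^{4/\theta}$ gives
\begin{equation}\label{eq:ren}
\int(1+e_k)^2\,\bar p_k^{\,\theta}\le\int(1+e_k)^m\bar p_k+\int(1+e_k)^{-2}\le C .
\end{equation}

\emph{Step 2: both modes persist.}
Start the system at time $s$ from $\pm R_s+u_s$, where either $|u_s|\le1$ or $u_s$ is standard normal.
If $|u_s|\le R_s/2$ and $|w_t|\le R_t$ for all $t\ge s$, then (\ref{eq:well}) applies forever, and $u_t=x_t\mp R_t$ obeys $u_{t+1}=\kappa u_t+w_t$.
For $R$ large, this event has probability at least $1-\epsilon/2$.
The linear recursion has second moments at most $3$, so
\begin{equation}\label{eq:trap}
\Prob(|x_k\mp R_k|>r)\le3/r^2+\epsilon/2\qquad(k\ge s,\ r>0).
\end{equation}
Let $I_k=\{e_k\le1\}$.
Using (\ref{eq:trap}) with $r=3$, followed by one more transition, we find:
\begin{equation}\label{eq:persist}
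\text{if a PDF is at least $\mu$ on $I_s$, its prediction to any time $k\ge s$ is at least $\phi(3)\mu$ on $I_k$.}
\end{equation}
Choose $b$ with $3/b^2\le\epsilon/2$.
The same argument with $r=b$ gives
\begin{equation}\label{eq:low}
\bar p_k(R_k+u)\ge(1-\eta)(1-\epsilon)\,\phi(|u|+\kappa b)\qquad\text{for all }k\text{ and }u .
\end{equation}

\emph{Step 3: node 2 while node 1 is silent.}
In this situation, the posterior $q_k$ of node 2 is deterministic:
\[
q_0=\bar p_0,\qquad \hat q_k=(q_k\bar p_k^{\,\theta})^{1/2}/z_k,\qquad q_{k+1}=K_k\hat q_k ,
\]
where $z_k$ normalizes.
By the Cauchy--Schwarz inequality and (\ref{eq:ren}), $z_k\le C$.
By (\ref{eq:persist}), $\bar p_k\ge1/C$ on $I_k$, and $\mu_k=\inf_{I_k}q_k$ satisfies $\mu_{k+1}\ge\sqrt{\mu_k}/C$.
Hence $\mu_k\ge1/C$ for all $k$.
Consequently $z_k\ge1/C$, and $\hat q_k\ge1/C$ on $I_k$.
A second use of Cauchy--Schwarz and (\ref{eq:ren}) gives $\int e_k\hat q_k\le C$.
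Now $f_k\le R_{k+1}+e_k$ everywhere, and $f_k\le0$ on the negative half of $I_k$.
Thus
\begin{equation}\label{eq:bias}
\hat x^2_{k+1|k+1}=\int f_k\,\hat q_k\le(1-1/C)R_{k+1}+C .
\end{equation}
Node 2 contributes a factor $\zeta_k^{1/2}$ to the fusion at node 1, where $\zeta_k$ is either $q_k$ or the $\theta$-th power of a prediction of some $q_s$, $s\le k$.
In both cases $\zeta_k\le1$ everywhere, and $\zeta_k\ge1/C$ on $I_k$ by (\ref{eq:persist}).

\emph{Step 4: node 1 stays silent.}
Let $\mathcal E_K$ be the event that $|x_0-R|\le1$, $|w_k|\le1/2$ for $k<K$, and $|v^1_k|\le1$ for $k\le K$.
Then $\Prob(\mathcal E_K)\ge5^{-K-1}$, and $|x_k-R_k|\le1$ on $\mathcal E_K$ for all $k\le K$.
We show by induction on $k\le K$ that, on $\mathcal E_K$, node 1 is silent at time $k$ and
\begin{equation}\label{eq:ind}
\Big|\frac{p^1_{k|k-1}(R_k+u)}{\gamma_k\,\phi(u)}-1\Big|\le\epsilon\qquad\text{for }|u|\le6b,
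\end{equation}
where $\gamma_0=1-\eta$ and $\gamma_k=1$ for $k\ge1$.
For $R$ large, (\ref{eq:ind}) holds at $k=0$.

Assume (\ref{eq:ind}) at time $k$, and silence before $k$.
The likelihood at $R_k+u$ is proportional to
\[
g(u)=e^{zH-H^2/2},\qquad H=h^1_k(R_k+u)-h^1_k(R_k),\qquad z=y^1_k-h^1_k(R_k)\in[-2,2].
\]
We have $g\le e^2$ everywhere, and $|g-1|\le\epsilon$ on $|u|\le b$ if $\kappa$ is small.
For $|u|>6b$ we have $|H|\ge4(|u|-3b)\ge2|u|$, so $g\le e^{-u^2}$.
The normalizing constant of the correction lies between $\gamma_k(1-\epsilon)^3$ and $e^2$, and the prior is at most $1$.
Therefore $p(u)=p^1_{k|k}(R_k+u)$ is at least $1/C$ for $|u|\le1$, and
\[
p(u)\le
\begin{cases}
(1+\epsilon)^2(1-\epsilon)^{-3}\phi(u), & |u|\le b,\\
C\phi(u), & b<|u|\le6b,\\
Ce^{-u^2}, & |u|>6b .
\end{cases}
\]
For $\kappa$ small, the right-hand side of (\ref{eq:low}) is at least $(1-\eta)(1-\epsilon)^2\phi(u)$ on $|u|\le6b$, and at least $\phi(|u|+1)/4$ everywhere.
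So $p^1_{k|k}/\bar p_k\le C$ everywhere, while $p(\{|u|>b\})\le C\epsilon$.
Consequently
\[
e^{(\alpha-1)D_\alpha(p^1_{k|k}\|\bar p_k)}\le\Big(\frac{(1+\epsilon)^2}{(1-\epsilon)^5(1-\eta)}\Big)^{\alpha-1}+C^\alpha\epsilon\le e^{(\alpha-1)\tau},
\]
provided that $\epsilon$ is small in terms of $\alpha,\tau,\eta,\theta$.
Node 1 is thus silent at time $k$.

By the bounds on $p$ and $\zeta_k$, the fused PDF of node 1 at $R_k+t$ is at most $C\sqrt{\phi(t)}$.
Since $\phi$ is $1$-Lipschitz and bounded by $1$, (\ref{eq:well}) gives
\[
\big|p^1_{k+1|k}(R_{k+1}+u)-\phi(u)\big|\le C\int\big(\kappa|t|+\mathbf 1_{\{|t|>R/2\}}\big)\sqrt{\phi(t)}\,dt\le\epsilon\,\phi(6b)
\]
for $\kappa$ small and $R$ large.
This is (\ref{eq:ind}) at time $k+1$.
None of the parameter choices depends on $k$ or $K$.

\emph{Step 5: conclusion.}
On $\mathcal E_k$, inequality (\ref{eq:bias}) shows that the error of node 2 is at least $4^kR/C-C$.
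Since $\Prob(\mathcal E_k)\ge5^{-k-1}$ and $16/5>3$, the first claim follows.
If $\tau>\log2$, take $\eta=1/2$.
The model is then symmetric, so node 1 is also silent on the mirror image of $\mathcal E_k$.
Any estimator at node 2 takes the same value on the two events, and on one of them its error is at least $R_k-1$. \qed

\medskip
By Theorem~\ref{th:stab}, the full-rate filter is stable on this system.
The divergence is therefore caused by the ET scheme.

\subsection{Sharpness of the flattening rule}

With too little flattening, stale references can hold the network at a wrong state.
Each node forgets its contrary evidence before that evidence becomes strong enough to trigger a message.

\begin{theorem}\label{th:flat}
Let $\alpha>0$, $\beta\ge0$ and $\delta\ge0$ satisfy $(\alpha-1)\delta<1$.
There are a time-invariant system satisfying A1--A4, with $x_0=0$, and common priors indexed by $R\in\{1,4,16,\dots\}$, with $\Delta\le10R^2$, such that
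\[
\liminf_{R\to\infty}R^{-2}\,\E|\hat x^i_{k|k}-x_k|^2\ge4\qquad\text{for all }\tau>0,\ k\ge0,\ i\in\{1,2\}.
\]
\end{theorem}

\emph{Proof:}
By monotonicity we may increase the orders so that $\alpha,\beta>1$ while keeping $(\alpha-1)\delta<1$.
The latter is equivalent to $\alpha(1-\theta)<1$.
Fix $\lambda>1$ with $\lambda\alpha(1-\theta)<1$, and let $\lambda'=\lambda/(\lambda-1)$.

Let $f$ be the odd continuous function with the following properties for every $R\in\{1,4,16,\dots\}$: it is the identity on $[2R,3R]$, and it has slope $1/2$ on $[3R/2,2R]$ and on $[3R,7R/2]$.
On the remaining gaps it is affine.
All its slopes lie in $[1/2,3/2]$.
The process noise is standard normal, and both nodes measure $y^i_k=x_k+v^i_k$, with
\[
p_v(v)\propto\exp(-\gamma\langle v\rangle^2),\qquad \langle v\rangle=\min\{4^j:\ j\in\mathbb Z,\ j\ge0,\ 4^j\ge|v|\}.
\]
Since $|v|\le\langle v\rangle\le1+4|v|$, A1--A4 hold.
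The constant $\gamma>0$ will depend only on $\alpha,\beta,\delta$.

The prior is the uniform PDF on $[2R,3R]$ convolved with $\phi$.
With $d(x)$ the distance from $x$ to $[2R,3R]$, the prior lies between $\phi(|x|+3R)$ and $e^{-d(x)^2/2}$.
This gives $\Delta\le10R^2$.
From now on $k$ is fixed, $s\le k$, and $R\to\infty$.

\emph{Step 1: the reference.}
Let $\bar p_s$ be the $s$-step prediction of the prior.
It is the PDF of $X_s$, where $X_0=U+\omega_0$ and $X_{s+1}=f(X_s)+\omega_{s+1}$, with $U$ uniform on $[2R,3R]$ and the $\omega_s$ standard normal, all independent.
Write $\bar\E$ for expectation over this auxiliary chain, and let $\omega=\max_{s\le k}|\omega_s|$.

If $\omega\le R/4$, then $d(X_s)\le2\omega\le R/2$ by induction.
Otherwise, let $R'<16\omega$ be the least power of $4$ that is at least $4\omega$.
Since $f$ is odd and increasing with $f(7R'/2)=13R'/4$, the chain stays in $[-7R'/2,7R'/2]$ up to time $k$.
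Combining the two cases,
\begin{equation}\label{eq:conf}
d(X_s)\le68\,\omega,\qquad\text{and}\qquad d(X_s)>R/2\ \Longrightarrow\ \omega>R/4 .
\end{equation}
The slopes of $f$ are at least $1/2$, so $R\bar p_s\le2^s$.
Also, $R\bar p_s(x)$ is at least the probability that a standard Gaussian random walk started at $x$ stays in $[2R,3R]$ for $s+1$ steps.
For $x=Rz$ with $2<z<3$, this probability tends to $1$.
As $z\mapsto R\bar p_s(Rz)$ is a PDF, it converges in $L^1$ to the indicator of $[2,3]$.

Let $\Gamma=\exp(1024\,\gamma\,d^2\,\mathbf 1_{\{d>R/2\}})$ and $c_0=1/(8\cdot68^2)$.
We claim that
\begin{equation}\label{eq:one}
\frac1R\int(R\bar p_s)^a\,\Gamma^b\,dx\to1\qquad\text{if }a>0,\ b\ge0,\ 2048\,\gamma\,b\le c_0\min(a,1).
\end{equation}
The region $\{d\le R/2\}$ contributes $1+o(1)$, by bounded convergence in the variable $z$.
For $a\le1$, (\ref{eq:elem}) with $u=c_0d^2$ bounds the remaining contribution by
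\[
\bar\E\big[e^{2c_0d(X_s)^2}\mathbf 1_{\{d(X_s)>R/2\}}\big]+\frac1R\int_{\{d>R/2\}}e^{-ac_0d^2/2}\,dx .
\]
This tends to $0$ by (\ref{eq:conf}), because $\bar\E e^{\omega^2/4}<\infty$.
The case $a>1$ reduces to $a=1$ since $R\bar p_s\le2^s$.

Fix $\gamma$ so small that (\ref{eq:one}) applies to $(a,b)=(1,\lambda'\max(\alpha,\beta))$ and to
\[
(a,b)=(1-t(1-\theta),\,|t|),\qquad t\in\{\lambda\alpha,\,-\lambda\beta\}.
\]
These exponents $a$ are positive by the choice of $\lambda$.
Note that $\gamma$ does not depend on $k$.

\emph{Step 2: both nodes stay silent.}
Fix any measurements with $|y^i_s|\le R/4$ for all $i$ and $s\le k$.
The estimates below are uniform over such measurements.
Consider one node, and let $G_s(x)=p_v(y^i_s-x)/p_v(2R)$.
If $d(x)\le R/2$, then $\langle y^i_s-x\rangle=4R$ and $G_s(x)=1$.
Otherwise, both $\langle y^i_s-x\rangle$ and $4R$ are at most $32\,d(x)$.
Hence $\Gamma^{-1}\le G_s\le\Gamma$.

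Put $\Phi_s=(R\bar p_s)^{\theta-1}$.
As long as no node has transmitted, the prior of the node is proportional to $q_s\bar p_s$, where
\[
q_0=1,\qquad q_{s+1}(X_{s+1})=\bar\E\big[(q_sG_s\Phi_s)^{1/2}(X_s)\,\big|\,X_{s+1}\big].
\]
In what follows, functions with index $s$ are evaluated at $X_s$.
For $t\in\{\lambda\alpha,-\lambda\beta\}$ the map $u\mapsto u^t$ is convex.
The Jensen and Cauchy--Schwarz inequalities thus give
\[
\bar\E q_{s+1}^t\le\big(\bar\E q_s^t\big)^{1/2}\big(\bar\E(G_s\Phi_s)^t\big)^{1/2}.
\]
The last factor is at most $1+o(1)$ by (\ref{eq:one}), so $\bar\E q_s^t\le1+o(1)$ by induction.

The posterior is $r_s\bar p_s/\bar\E r_s$ with $r_s=G_sq_s$.
H\"older's inequality with exponents $\lambda,\lambda'$, together with (\ref{eq:one}), shows that $\bar\E r_s^\alpha$ and $\bar\E r_s^{-\beta}$ are at most $1+o(1)$.
By monotonicity of power means, $\bar\E r_s^t\to1$ for every $t\in[-\beta,\alpha]$.
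The two divergences in (\ref{eq:test}) equal
\[
\frac1{\alpha-1}\log\frac{\bar\E r_s^\alpha}{(\bar\E r_s)^\alpha}
\qquad\text{and}\qquad
\frac1{\beta-1}\log\frac{\bar\E r_s^{1-\beta}}{(\bar\E r_s)^{1-\beta}},
\]
so both tend to $0$.
For $R$ large, there is therefore no first transmission up to time $k$.

\emph{Step 3: conclusion.}
By convexity of $d$, H\"older's inequality and (\ref{eq:conf}),
\[
d(\hat x^i_{k|k})\le\bar\E[d(X_k)\,r_k]/\bar\E r_k=O(1).
\]
Thus $\hat x^i_{k|k}\ge2R-O(1)$.
The law of the true states and measurements does not depend on $R$.
With probability tending to $1$, all measurements up to time $k$ are at most $R/4$ in modulus and $|x_k|\le\sqrt R$.
The claim follows. \qed

\medskip
Call a design $(\alpha,\beta,\delta,\tau)$ \emph{universally stable} if the following holds for every system and network satisfying A1--A4, with noises drawn from the model, $L\ge1$ and $M=0$.
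There exist $C<\infty$ and $\rho\in(0,1)$ such that
\begin{equation}\label{eq:univ}
\E|\hat x^i_{k|k}-x_k|^2\le C\,(1+\rho^k\,\E\Delta)
\end{equation}
for all $i$ and $k$, all priors, and all laws of $x_0$.
This is exponential boundedness in mean square in the spirit of \cite{RGYU99}, required globally.

\begin{corollary}
Let $\alpha>0$, $\beta\ge0$, $\delta\ge0$ and $\tau>0$.
\begin{enumerate}
\item If $\beta\ne1$, the design is universally stable if and only if $\beta>1$ and $(\alpha-1)\delta\ge1$.
\item If $\alpha=\beta$, it is universally stable if and only if $(\alpha-1)\delta\ge1$.
\end{enumerate}
In particular, neither the KLD trigger nor its two-sided version is universally stable, for any $\tau$ and $\delta$.
\end{corollary}

\emph{Proof:}
Sufficiency follows by taking expectations in (\ref{eq:main}).
If $\beta<1$, Theorem~\ref{th:div} contradicts (\ref{eq:univ}).
If $(\alpha-1)\delta<1$, Theorem~\ref{th:flat} and (\ref{eq:univ}) would give $4\le10\,C\rho^k$ for every $k$, which is impossible. \qed

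\section{Conclusion}

The stability of the KLD-triggered distributed Kalman filter does not carry over to the Bayes filter for nonlinear systems.
Under A1--A4, it is restored by testing R\'enyi divergences of order above one in both directions and flattening according to $(\alpha-1)\delta\ge1$.
No smaller amount of flattening gives exponential mean-square stability on the whole class.

Three questions remain open.
The first is the borderline case $\beta=1$ with $(\alpha-1)\delta\ge1$.
The second is whether a bounded error, without exponential forgetting, survives when $\beta>1$ and $(\alpha-1)\delta<1$; Theorem~\ref{th:flat} does not exclude it.
The third is the transmission rate produced by the test (\ref{eq:test}) alone on nonlinear systems, since the rate guarantee given here comes from the idle period $M$.

\end{document}
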